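# Bayesian Optimization with Cost-Varying Variable Subsets without Paid Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with cost-varying variable subsets (BOCVS), a learner pays to control some variables and leaves the others to chance. The known guarantee allows a cost regret of order $T^{2/3}$ over $T$ rounds, because every control set is explored. We ask whether the expensive sets have to be explored at all. We give an algorithm whose cost regret is zero when the order of the costs is known, and $O(\log T)$ when the costs are fixed but unknown, uniformly over the objective. Its quality regret is determined by how well the kernel extrapolates from the random queries of the cheapest set. For a broad class of kernels and every input distribution without heavy atoms, we prove a lower bound that matches up to logarithms. For the squared exponential kernel, the optimal rate is $T^{2/3+o(1)}$ however short the intervals on which the uncontrolled variables fluctuate. For the Cauchy kernel it is $T^{2/(2+\theta)+o(1)}$, where $\theta$ is a harmonic measure. For Matérn kernels it depends on a dimension of the input distribution.

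## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations. In the BOCVS model of Tay et al. (2023), the learner chooses which variables to set, pays for that choice, and observes random values of the remaining ones. Hoang, Nguyen, and Tran (2024) allow unknown costs and ask for the cheapest control set that reaches a fraction $1-\alpha$ of the best value. *Quality regret* measures shortfalls from that level, and *cost regret* measures payments above the price of that set.

Consider a plant that controls its feed rate and may rent a temperature controller. Without the controller, the temperature fluctuates a little and is recorded. Can the operator decide from these fluctuations whether the controller is needed, without ever renting it on trial? How much quality is lost by doing so?

Existing results do not answer this. First, the algorithm of Hoang, Nguyen, and Tran plays every set equally often during exploration, and both of their regret bounds are at least of order $T^{2/3}$ for any exploration length. Second, those bounds do not depend on the distribution of the uncontrolled variables. Third, the answer for independent arms is negative: by the argument of Sinha et al. (2021), cost regret $o(\epsilon^{-2})$ forces quality regret of order $\epsilon T$. A positive answer must therefore use the fact that all control sets query the same function.

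Our contributions are as follows.

- We reduce the cost regret to zero or $O(\log T)$. The quality regret is $\tilde O(N)$, where $N$ solves $N=T\omega(N)$ for an extrapolation modulus $\omega$. For the kernel and input distributions in the experiments of Hoang, Nguyen, and Tran, it remains $\tilde O(T^{2/3})$.
- We prove that $N$ is optimal up to logarithms, separately for each kernel and each distribution under our assumptions.
- We compute $N$ for squared exponential, Cauchy and Matérn kernels.

## 2 Preliminaries

### Kernels and Gaussian processes

Let $\mathcal X=[0,1]^d$ and $k(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}S(\xi)\,d\xi$, where $S$ is a probability density. The reproducing kernel Hilbert space $H$ consists of the real functions $g(x)=\int e^{\mathrm i\xi\cdot x}\hat g(\xi)\,d\xi$ with $\|g\|^2=\int|\hat g|^2/S<\infty$. We write $k_x=k(\cdot,x)$, and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. We assume:

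- **(K1)** $S$ is positive, even in each coordinate, and non-increasing in each $|\xi_\ell|$.
- **(K2)** $\int|\xi|^qS(\xi)\,d\xi<\infty$ for some $q\in(0,2]$.
- **(K3)** $\log\big(1+\log(S(0)/S)\big)$ is Lipschitz.

These hold for the squared exponential kernel ($S\propto e^{-\sum l_\ell^2\xi_\ell^2/2}$) and every Matérn kernel ($S\propto(1+l^2|\xi|^2)^{-\nu-d/2}$). They also hold for the product Cauchy kernel $\prod_\ell(1+(x_\ell-x'_\ell)^2/l^2)^{-1}$, which has $S\propto e^{-l\sum|\xi_\ell|}$.

The letters $c,C$ denote positive constants that may change from line to line. By (K2),
$$\|k_x-k_{x'}\|^2\le C|x-x'|^q.\tag{1}$$

Given observations $\mathbf y_t$ at $x_1,\dots,x_t$, with Gram matrix $\mathbf K_t$ and $\mathbf k_t(x)=(k(x,x_j))_{j\le t}$, put $\mathbf a(x)=(\mathbf K_t+I)^{-1}\mathbf k_t(x)$. The posterior mean is $\mu_t(x)=\mathbf a(x)^\top\mathbf y_t$, and the posterior variance is
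$$\sigma_t^2(x)=\min_{\mathbf a\in\mathbb R^t}\Big\{\Big\|k_x-\sum_j a_jk_{x_j}\Big\|^2+|\mathbf a|^2\Big\}.\tag{2}$$
The minimum is attained at $\mathbf a(x)$. The variance decreases as data are added, and both $\sigma_t(x)$ and $\mathbf a(x)$ are 1-Lipschitz functions of $k_x$.

### Multi-armed bandits

If option $i$ has been played $n_i$ times with average cost $\hat c_i$, its lower confidence index is $c_i^{\rm LCB}=\hat c_i-\sqrt{2\log T/n_i}$ (Auer, Cesa-Bianchi, and Fischer 2002). The index is $-\infty$ when $n_i=0$.

## 3 Problem Definition

We use the model of Hoang, Nguyen, and Tran with a fixed horizon $T$, as in their theorems. The objective belongs to
$$\mathcal F=\{f\in H:\|f\|\le B,\ f\ge0\text{ on }\mathcal X\}.$$
There are control sets $I_1,\dots,I_m\subseteq[d]$. In round $t$, the learner picks a set $i_t$ and values $u_t$ for its variables. Each other variable $\ell$ is drawn from a known law $P_\ell$ on $[0,1]$.

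The learner observes the whole query $x_t$, the value $y_t=f(x_t)+\eta_t$, and a cost in $[0,1]$ drawn from a fixed law with mean $c_{i_t}$. The noise is $\sigma$-sub-Gaussian, and all these draws are independent.

Let $F_i(u)$ be the expected value of $f$ when set $i$ is played with values $u$. Put $v_i=\max_uF_i(u)$ and $v^*=\max_iv_i$. Set $i$ is *acceptable* if $v_i\ge(1-\alpha)v^*$, and $i_*$ is a cheapest acceptable set. The two regrets are
$$R_T^f=\sum_{t=1}^T\big((1-\alpha)v^*-F_{i_t}(u_t)\big),\qquad R_T^c=\sum_{t=1}^T\max\{c_{i_t}-c_{i_*},0\}.$$
We seek the smallest quality regret that can be guaranteed over $\mathcal F$ when the cost regret must be zero or logarithmic.

Let $\rho$ be the logit-Cauchy law on $(0,1)$, with density
$$\rho(v)=\Big[\pi v(1-v)\Big(1+\log^2\frac v{1-v}\Big)\Big]^{-1}.$$
This density is symmetric about $1/2$ and bounded below. Let $Q_i$ be the law of the query when set $i$ is played with independent $\rho$-distributed controls. The *extrapolation modulus* is
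$$\omega_i(n)=\max\big\{\|g\|_\infty:\ \|g\|^2+n\|g\|_{L^2(Q_i)}^2\le1\big\}.\tag{3}$$
With $\Sigma_i=\mathbb E_{X\sim Q_i}[k_X\otimes k_X]$, Cauchy–Schwarz gives
$$\omega_i(n)^2=\max_{x\in\mathcal X}\langle k_x,(I+n\Sigma_i)^{-1}k_x\rangle,$$
so the maximum in (3) is attained. The modulus is continuous and non-increasing, and it lies between $(1+n)^{-1/2}$ and $1$. Hence
$$N=T\,\omega_i(N)\tag{4}$$
has a unique solution $N_i(T)$, and $(T^2/2)^{1/3}\le N_i(T)\le T$ for $T\ge2$.

**Discussion.** Equation (4) balances $N$ exploratory rounds against an error $\omega_i(N)$ suffered for $T$ rounds. An adaptive learner might hope to do better. It could concentrate its queries, learn while exploiting, or cancel losses with rounds of negative quality regret. Our lower bound covers all of these strategies.

## 4 Method

The algorithm explores and then commits. During exploration it chooses sets by price alone, and it infers the values of the expensive sets from the resulting data.

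Fix a finite $\mathcal D\subset\mathcal X$ such that every $x\in\mathcal X$ has an $x'\in\mathcal D$ with $\|k_x-k_{x'}\|\le T^{-2}$. By (1), we can take $|\mathcal D|\le T^C$. Set
$$\beta=B+2\sigma\sqrt{2\log\big(2T(|\mathcal D|+T)\big)}.$$

**Algorithm 1**

1. **Exploration.** In round $t$, play a set that minimizes $c_i^{\rm LCB}$ over $[m]$, with controls drawn independently from $\rho$. Stop after the first round $\tau$ for which $\max_x\sigma_\tau(x)\le\tau/T$.
2. **Screening.** For each $i$, compute $F_i$ with $\mu_\tau$ in place of $f$. Let $\hat u_i$ be a maximizer and $\hat v_i$ the maximum. With $\epsilon=\beta\tau/T$, put
$$\mathcal A=\big\{i:\hat v_i+\epsilon\ge(1-\alpha)(\max\nolimits_j\hat v_j-\epsilon)\big\}.$$
If this set is empty, take $\mathcal A=[m]$.
3. **Exploitation.** In each remaining round, play a set $i$ that minimizes $c_i^{\rm LCB}$ over $\mathcal A$, with controls $\hat u_i$.

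If the order of the mean costs is known, ranks in that order replace the indices. Since $\sigma_t\le1$, we always have $\tau\le T$.

## 5 Main Theorems

**Theorem 1.** *Let $T\ge\max\{m,3\}$ and $c_{\min}=\min_ic_i$. For every $f\in\mathcal F$, with probability at least $1-3/T$, Algorithm 1 satisfies*
$$R_T^f\le C\log^{3/2}T\sum_{i=1}^m\min\big\{N_i(T),\,(c_i-c_{\min})^{-2}\big\},$$
$$R_T^c\le m+\min\Big\{\sum_{i:\,c_i>c_{i_*}}\frac{8\log T}{c_i-c_{i_*}},\ \sqrt{8mT\log T}\Big\}.$$
*Here $0^{-2}=\infty$, and $C$ depends only on $k,B,\sigma$. If the order of the costs is known, then $R_T^c=0$ on the same event.*

Only differences between costs appear in these bounds. For fixed costs, the cost regret is thus $O(\log T)$ uniformly in $f$, even when a set lies exactly at the threshold of acceptability. If set 1 is the unique cheapest set, the quality regret is $O(N_1(T)\log^{3/2}T)$.

For the converse, let $s=|I_1|$. Write $x=(u,z)$, where $u\in[0,1]^s$ holds the variables in $I_1$, and let $P=\prod_{\ell\notin I_1}P_\ell$. We drop the subscript from $Q_1$, $\omega_1$ and $N_1$.

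**Theorem 2.** *Suppose that:*

- *set 1 is the unique cheapest set, $1\le s<d$, and $[d]$ is one of the control sets;*
- *$0<\alpha<1$, and every atom of $P$ has mass less than $1-\alpha$;*
- *the noise is Gaussian with variance $\sigma^2>0$.*

*There is a constant $c>0$, depending only on $k,B,\sigma,\alpha,P$ and the mean costs, such that the following holds for all large $T$ and all $\Gamma\in[1,cN(T)]$. For every learner, even one that knows the costs, there is an $f\in\mathcal F$ for which, with probability at least $1/3$,*
$$R_T^c>\Gamma\qquad\text{or}\qquad R_T^f\ge c\min\Big\{\frac{N(T)}{\log^dT},\ \frac T{\sqrt\Gamma}\Big\}.$$

Under these hypotheses, the two theorems answer our question. **With zero or logarithmic cost regret, the optimal high-probability quality regret is $N(T)$, up to a power of $\log T$.** Raising the cost allowance to order $(T/N(T))^2$ does not improve this rate.

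The proof builds an objective for which set 1 is barely acceptable and a whole slice $\{z=z^*\}$ is almost optimal. A random rescaling then hides the extremal function of (3) from whatever design the learner uses. The same step shows that the single law $\rho$ is nearly optimal for all our kernels.

**Practical considerations.** The stopping rule uses only posterior variances, so $N(T)$ need not be computed. Extrapolation does rely on the kernel being correct. The next section shows how strongly the answer depends on the kernel when the uncontrolled variables have a narrow range.

## 6 Examples

Call $P$ *regular* if each $P_\ell$, $\ell\notin I_1$, is supported on an interval $[a_\ell,b_\ell]\subseteq[0,1]$ and has a density bounded below on it.

**Theorem 3.**

**(a) Squared exponential kernel.** *If $P$ is regular, then*
$$N(T)=T^{2/3}\exp\Big(\big(\tfrac49G+o(1)\big)\frac{\log T}{\log\log T}\Big),\qquad G=\max_{\ell\notin I_1}\operatorname{arccosh}\Big(1+\frac{2\max\{a_\ell,1-b_\ell\}}{b_\ell-a_\ell}\Big).$$
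*If all the intervals equal $[0,1]$, then $N(T)=O(T^{2/3}\log^{2d/3}T)$.*

**(b) Product Cauchy kernel.** *Let $P$ be regular. Let $\theta_\ell(x)$ be the probability that planar Brownian motion started at $x\in\mathbb R$ hits $[a_\ell,b_\ell]$ before leaving the strip $U=\{w\in\mathbb C:|\operatorname{Im}w|<l/2\}$. Then*
$$N(T)=T^{2/(2+\theta)+o(1)},\qquad\theta=\min_{\ell\notin I_1}\min\{\theta_\ell(0),\theta_\ell(1)\}.$$

**(c) Matérn kernel, $\nu>0$.** *Let $\underline P(r)=\inf_{z\in[0,1]^{d-s}}P\{z':|z'-z|_\infty\le r\}$. If $\underline P(r)=r^{D+o(1)}$ as $r\to0$, then*
$$N(T)=T^{\frac{2\nu+s+D}{3\nu+s+D}+o(1)}.$$
*If $P$ does not have full support, then $N(T)=\Theta(T)$.*

Theorem 3 makes no use of costs, so it applies to each control set. In particular, the squared exponential kernel with normal laws truncated to $[0,1]$ gives quality regret $\tilde O(T^{2/3})$ in Theorem 1, even with tied costs.

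Now let the uncontrolled variables be uniform on $[0.45,0.55]$. The optimal exponent is still $2/3$ for the squared exponential kernel, although the correction with $G=\operatorname{arccosh}10$ fades very slowly. For Matérn kernels the exponent is $1$. For the Cauchy kernel it lies strictly between these values.

## 7 Related Work

Hayashi, Honda, and Kashima (2022) introduced BO with partially specified queries. Tay et al. (2023) added costs, and the idea of exploring with cheap control sets is theirs. They analyze a single cost-weighted regret. The use of passive observations to evaluate interventions also underlies causal bandits (Lattimore, Lattimore, and Reid 2016).

The two regrets and the screening rule come from Sinha et al. (2021). Hoang, Nguyen, and Tran (2024) brought them to BOCVS, together with the cost index. Their sublinear guarantee needs information gain below $\sqrt T$, whereas ours covers every Matérn smoothness when the densities are bounded below on $[0,1]$. Juneja, Joe-Wong, and Yağan (2025, 2026) obtain logarithmic regrets for independent arms. Their bounds diverge as reward gaps close, so they are not uniform in the objective.

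Moduli of the form (3) are classical in minimax estimation (Donoho 1994). Lemma 4 below is the non-adaptive confidence bound of Vakili et al. (2021). Random exploration in BO is analyzed by Salgia, Vakili, and Zhao (2024), and the weights in Lemma 5 resemble those used in kernel quadrature by Bach (2017). Our lower bound uses perturbations whose square is dominated by the instantaneous regret. Ma, Cai, and Wei (2026) develop that device in general for trade-offs between regret and inference.

The stability of analytic extrapolation is studied by Demanet and Townsend (2019) and Trefethen (2020). Theorem 3 uses standard tools of that subject, including the conformal map of Hale and Trefethen (2008). Our contribution is to prove that this stability determines the optimal regret.

## 8 Conclusion

The randomness of the uncontrolled variables can replace paid exploration, and equation (4) gives the resulting loss in quality. Our upper and lower bounds differ by a power of $\log T$. The lower bound does not cover $\alpha=0$, an empty or non-unique cheapest set, or families without the full control set. Theorem 1 holds in those cases, but we do not claim that it is optimal there.

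## References

- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Bach, F. 2017. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Demanet, L.; and Townsend, A. 2019. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Donoho, D. 1994. Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Hale, N.; and Trefethen, L. N. 2008. New quadrature formulas from conformal maps. *SIAM J. Numer. Anal.* 46.
- Hayashi, S.; Honda, J.; and Kashima, H. 2022. Bayesian optimization with partially specified queries. *Machine Learning* 111.
- Hoang, V. V.; Nguyen, Q. A. H.; and Tran, H. T. 2024. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863.
- Juneja, I.; Joe-Wong, C.; and Yağan, O. 2025. Pairwise elimination with instance-dependent guarantees for bandits with cost subsidy. arXiv:2501.10290.
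- Juneja, I.; Joe-Wong, C.; and Yağan, O. 2026. Cost-ordered feasibility for multi-armed bandits with cost subsidy. arXiv:2605.07171.
- Lattimore, F.; Lattimore, T.; and Reid, M. 2016. Causal bandits: learning good interventions via causal inference. *NeurIPS*.
- Ma, W.; Cai, T. T.; and Wei, Y. 2026. Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Salgia, S.; Vakili, S.; and Zhao, Q. 2024. Random exploration in Bayesian optimization: order-optimal regret and computational efficiency. *ICML*.
- Sinha, D.; Sankararaman, K. A.; Kazerouni, A.; and Avadhanula, V. 2021. Multi-armed bandits with cost subsidy. *AISTATS*.
- Steinwart, I.; Hush, D.; and Scovel, C. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.
- Tay, S.; Foo, C. S.; Urano, D.; Leong, R.; and Low, B. K. H. 2023. Bayesian optimization with cost-varying variable subsets. *NeurIPS*.
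- Trefethen, L. N. 2020. Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
- Vakili, S.; Bouziani, N.; Jalali, S.; Bernacchia, A.; and Shiu, D. 2021. Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Wendland, H. 2005. *Scattered Data Approximation*. Cambridge University Press.

## Appendix: Theoretical Proofs

### A.1 Lemmas

**Lemma 4.** *With probability at least $1-1/T$, $\|\mu_\tau-f\|_\infty\le\epsilon$.*

*Proof.* Exploration does not use the values $y_t$, so $\tau,x_1,\dots,x_\tau$ are independent of the noise. Condition on them and put $r=(\beta-B)/2$. By a union bound, with probability at least $1-1/T$ we have $|\eta_t|\le r$ for all $t\le\tau$ and $|\mathbf a(x')^\top\boldsymbol\eta|\le r|\mathbf a(x')|$ for all $x'\in\mathcal D$.

Given $x$, choose $x'\in\mathcal D$ with $\|k_x-k_{x'}\|\le T^{-2}$. By (2) and the stopping rule,
$$|\mu_\tau(x)-f(x)|\le B\sigma_\tau(x)+r\sigma_\tau(x')+T^{-2}r\sqrt T\le\beta\tau/T.\qquad\square$$

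**Lemma 5.** *After $n$ independent queries from $Q_i$, we have $\mathbb E\,\sigma_n^2(x)\le2\omega_i(n)^2$ for every $x\in\mathcal X$.*

*Proof.* Let $w=(I+n\Sigma_i)^{-1}k_x$, so that
$$\|w\|^2+n\|w\|^2_{L^2(Q_i)}=\langle k_x,w\rangle\le\omega_i(n)^2.$$
Use the weights $a_j=w(x_j)$ in (2). The sum $\sum_ja_jk_{x_j}$ has mean $n\Sigma_iw=k_x-w$ and variance at most $n\|w\|^2_{L^2(Q_i)}$. Also $\mathbb E|\mathbf a|^2=n\|w\|^2_{L^2(Q_i)}$. Hence $\mathbb E\,\sigma_n^2(x)\le\|w\|^2+2n\|w\|^2_{L^2(Q_i)}$. $\square$

**Lemma 6.** *For each $n\ge2$ there is a point $z^*\in[0,1]^{d-s}$ with the following property. For every measure $\lambda$ on $[0,1]^s$ of mass at most $n$, there are $g\in H$ and $u^\circ\in[1/4,1]^s$ such that*
$$g(u^\circ,z^*)=\|g\|_\infty=\omega(n),\qquad\|g\|^2\le(3/2)^s,\qquad\int g^2\,d(\lambda\otimes P)\le C\log^{2s}n.$$

*Proof.* Let $g_*$ attain (3), with $g_*(u^*,z^*)=\omega(n)$. Draw $r_1,\dots,r_s$ independently and uniformly from $[2/3,1]$. Put $V_\ell=r_\ell(1-u_\ell)$, and define
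$$\Lambda_\ell(u)=\begin{cases}V_\ell,&u^*_\ell\le1/2,\\1-V_\ell,&u^*_\ell>1/2,\end{cases}\qquad g(u,z)=g_*(\Lambda(u),z).$$
The map $\Lambda$ sends $[0,1]^s$ into itself, and the image of $[1/4,1]^s$ contains $u^*$. This proves the first claim for every draw.

Translations and coordinate reflections preserve the norm. Write $r\xi$ for $\xi$ with its first $s$ coordinates multiplied by the $r_\ell$. By (K1),
$$\|g\|^2=\frac1{\prod_\ell r_\ell}\int\frac{|\hat g_*(\xi)|^2}{S(r\xi)}\,d\xi\le(3/2)^s.$$

For the third claim, fix $u$ and put $\delta=n^{-1/q}/2$. Let $V'_\ell=V_\ell$ if $V_\ell\ge\delta$, and otherwise draw $V'_\ell$ independently and uniformly from $[\delta,2\delta]$. By (1), replacing $V$ by $V'$ changes the value of $g_*$ by at most $Cn^{-1/2}$.

Unless it is identically zero, $V_\ell$ has density at most $3/v$ at $v$. So the $V'_\ell$ are independent, lie in $[\delta,1]$, and have densities at most $5/v\le C\log^2n\cdot\rho(v)$. Since $\rho$ is symmetric,
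$$\mathbb E\int g(u,z)^2\,dP(z)\le C\log^{2s}n\cdot\|g_*\|^2_{L^2(Q)}+\frac Cn\le\frac{C\log^{2s}n}n.$$
Integrate against $\lambda$ and choose a draw that does at least as well as the average. $\square$

**Lemma 7.** *Let $J=\lceil\log T\rceil$ and $\chi(t)=J\sin(t/J)$, and fix $C_0$. For all large $T$:*

*(i) There is a function $e_T$ with $1-1/T\le e_T\le1$ on $\mathcal X$ such that $\|e_Tp\|\le CJ^{1+d/2}$ for every real trigonometric polynomial $p$ whose frequencies and values on $\mathbb R^d$ are bounded by $C_0$.*

*(ii) If $\|g\|\le C_0$, there is $g^\flat$ with $\|g-g^\flat\|_\infty\le1/T$ and $\|\chi(x_1)g^\flat\|\le CJ$.*

*Proof.* (i) Put
$$\psi(x)=\prod_\ell\Big(\frac{\sin(x_\ell/J)}{x_\ell/J}\Big)^2,\qquad e_T=1-(1-\psi)^J.$$
On $\mathcal X$ we have $0\le1-\psi\le d/J^2\le1/e$, which gives the bounds on $e_T$. The spectrum of $\psi$ lies in $[-2/J,2/J]^d$, so that of $e_T$ lies in $[-2,2]^d$. Also $0\le e_T\le J\psi$, so $\|e_T\|_{L^2(\mathbb R^d)}\le CJ^{1+d/2}$. The spectrum of $e_Tp$ lies in a fixed compact set, on which $S$ is bounded below. Plancherel's theorem gives the claim.

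(ii) Let $\Omega=\{S\ge T^{-3-3d/q}\}$, and obtain $g^\flat$ by restricting $\hat g$ to $\Omega$. Splitting at $|\xi|=T^{3/q}$ and using (K2) gives $\int_{\Omega^c}S\le CT^{-3}$. By Cauchy–Schwarz, $\|g-g^\flat\|_\infty\le CT^{-3/2}\le1/T$.

On $\Omega$, the function $\varphi=1+\log(S(0)/S)$ is at most $CJ$. If $\xi\in\Omega$ and $|\xi'-\xi|\le1/J$, then (K3) gives $\varphi(\xi')\le e^{C/J}\varphi(\xi)\le\varphi(\xi)+C$. Thus $S(\xi')\ge cS(\xi)$. Multiplication by $\sin(x_1/J)$ combines two spectral shifts of size $1/J$, so $\|\sin(x_1/J)g^\flat\|\le C$. $\square$

### A.2 Proof of Theorem 1

**Costs.** By Hoeffding's inequality and a union bound, with probability at least $1-2mT^{-3}\ge1-1/T$ we have $|\hat c_i-c_i|\le\sqrt{2\log T/n_i}$ for all sets and sample sizes. Suppose $i$ is selected while a cheaper set $j$ is eligible. Then either $n_i=0$ or $c_i-2\sqrt{2\log T/n_i}\le c_j$. So, as long as $j$ is eligible, the number of plays of $i$ is at most
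$$1+\frac{8\log T}{(c_i-c_j)^2}.\tag{5}$$
If the order is known, there are no such plays.

**Length of exploration.** Draw the exploratory queries of each set $i$ in advance, and split the first of them into $L=3+\lceil\log_2(mT|\mathcal D|)\rceil$ blocks of size $\lceil N_i\rceil$. Fix $x\in\mathcal D$. By Lemma 5 and Markov's inequality, each block by itself brings the posterior standard deviation at $x$ down to at most $2\omega_i(N_i)$ with probability at least $1/2$. The blocks are independent. So with probability at least $1-1/T$, some block succeeds for every $i$ and every $x\in\mathcal D$.

On this event, if set $i$ has been explored $L\lceil N_i\rceil$ times by round $t$, then
$$\max_x\sigma_t(x)\le2N_i/T+T^{-2}\le t/T,$$
and exploration stops. Combining this with (5) for a cheapest set $j$ gives
$$\tau\le C\log T\sum_i\min\{N_i,(c_i-c_{\min})^{-2}\}.\tag{6}$$

**Quality regret.** On the event of Lemma 4, every estimated $F_i$ is within $\epsilon$ of the true one. Hence every acceptable set belongs to $\mathcal A$, and each $i\in\mathcal A$ satisfies
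$$F_i(\hat u_i)\ge\hat v_i-\epsilon\ge(1-\alpha)v^*-4\epsilon.$$
Since $0\le f\le B$, we get $R^f_T\le B\tau+4\epsilon T=(B+4\beta)\tau$. Now apply (6) and $\beta\le C\sqrt{\log T}$.

**Cost regret.** The set $i_*$ is eligible in both phases. So (5) with $j=i_*$ bounds the total number of plays $n_i$ of each more expensive set, which gives the first cost bound. It also gives $n_i(c_i-c_{i_*})\le1+\sqrt{8n_i\log T}$, and Cauchy–Schwarz gives the second. If the order is known, no set more expensive than $i_*$ is played. $\square$

### A.3 Proof of Theorem 2

Write $N=N(T)$, $\omega=\omega(N)=N/T$ and $\Delta=\min_{i\ne1}c_i-c_1$. Take $z^*$ from Lemma 6 with $n=N$. Put
$$A=\kappa_0\min\Big\{\log^{-d}T,\ \frac1{\omega\sqrt\Gamma}\Big\},$$
where $\kappa_0$ is a sufficiently small constant. Because the full set is available, $v^*=\max_{\mathcal X}f$ for every $f$. In this proof, $u^{(1)}$ denotes the first coordinate of $u$.

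**Step 1: an objective for which set 1 is acceptable.** For an integer $n_0$, let
$$h(z)=1-\prod_{\ell\notin I_1}\cos^{n_0}(z_\ell-z^*_\ell),\qquad\bar h=\int h\,dP.$$
As a function of $z^*$, the mean $\bar h$ is continuous, and it increases to $1-P\{z^*\}>\alpha$ as $n_0\to\infty$. By compactness, we can fix $n_0$ and $\kappa>0$, independent of $z^*$, such that $\bar h\ge\alpha+2\kappa$. Define
$$p(u,z)=1-\frac{h(z)}{\bar h}\Big(\alpha-\frac1T+\kappa\sin^2u^{(1)}\Big),\qquad f_0=Ae_Tp.$$
On $\mathcal X$ we have $\kappa\le p\le1$, with $p=1$ on the slice $z=z^*$, and $A(p-1/T)\le f_0\le Ap$. Since $d\ge2$, Lemma 7(i) gives $\|f_0\|\le C\kappa_0\le B/2$. So $f_0\in\mathcal F$.

Under $f_0$, we have $A(1-1/T)\le v^*\le A$ and
$$0\le F_1(u)-A\big(1-\alpha-\kappa\sin^2u^{(1)}\big)\le A/T.\tag{7}$$
Taking $u^{(1)}=0$ shows that set 1 is acceptable, so $i_*=1$. A round with set 1 adds at least $A\big(\kappa(u^{(1)})^2/4-2/T\big)$ to the quality regret. Any other round adds at least $-A$ to the quality regret and at least $\Delta$ to the cost regret.

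**Step 2: the learner's design.** Let $M_t$ count the rounds up to $t$ that do not use set 1, and let $W_t=\sum_{r\le t,\ i_r=1}(u_r^{(1)})^2$. Call round $t$ *early* if $M_t\le\Gamma/\Delta$ and $W_t\le N$. This is determined before the random draws of the environment in round $t$. Let $E$ be the event that all $T$ rounds are early.

The measure
$$\lambda(\cdot)=\mathbb E_{f_0}\sum_{t\text{ early},\ i_t=1}(u_t^{(1)})^2\,\mathbf 1\{u_t\in\cdot\}$$
has mass at most $N$. Apply Lemma 6 to it, and Lemma 7(ii) to the resulting $g$. There is no circularity, since $z^*$ and $f_0$ do not depend on $\lambda$.

**Step 3: an objective for which set 1 is unacceptable.** Let $\zeta=(1-\alpha)\kappa/128$ and
$$f_1=f_0+\zeta A\,\chi(u^{(1)})\,g^\flat.$$
We have $t/2\le\chi(t)\le t$ on $[0,1]$, and $1/T\le\omega/2$ for large $T$. Therefore $|f_1-f_0|\le2\zeta A\omega u^{(1)}$, and $0\le f_1\le2A$ on $\mathcal X$. Also $\|f_1-f_0\|\le CAJ\le B/2$, so $f_1\in\mathcal F$.

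Under $f_1$, evaluation at $(u^\circ,z^*)$ gives $v^*\ge A(1-1/T+\zeta\omega/16)$. By (7),
$$v_1\le A\Big(1-\alpha+\frac1T+\max_{t}\Big\{2\zeta\omega t-\frac{\kappa t^2}4\Big\}\Big)=A\Big(1-\alpha+\frac1T+\frac{4\zeta^2\omega^2}\kappa\Big).$$
Since $\omega\le1$, the last term in parentheses is at most $(1-\alpha)\zeta\omega/32$. Moreover $\omega T=N\to\infty$. So for large $T$, each round with set 1 adds at least $\kappa_1A\omega$ to the quality regret, where $\kappa_1=(1-\alpha)\zeta/64$. Any other round adds at least $-2A$.

**Step 4: the two objectives are hard to distinguish.** Truncate the transcript just after the action of the first round that is not early. The event $E$ is determined by this truncated transcript. Only the conditional laws of the $y_t$ depend on the objective, so the chain rule gives
$$\mathrm{KL}=\frac1{2\sigma^2}\,\mathbb E_{f_0}\sum_{t\text{ early}}(f_1-f_0)^2(x_t)\le\frac{\zeta^2A^2}{2\sigma^2}\Big(2\int g^2\,d(\lambda\otimes P)+\frac{2N}{T^2}+\frac{4\omega^2\Gamma}\Delta\Big).$$
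By Lemma 6, this is at most $CA^2(\log^{2s}T+\omega^2\Gamma)\le2C\kappa_0^2\le2/9$. Pinsker's inequality yields
$$\mathbb P_{f_0}(E^c)+\mathbb P_{f_1}(E)\ge2/3.\tag{8}$$

**Step 5: regret.** Choose $c$ small enough that $\Gamma/\Delta\le\kappa_1N/8$. Under $f_0$, on $E^c$, there are two cases. If $M_T>\Gamma/\Delta$, then $R^c_T>\Gamma$. Otherwise $W_T>N$, and
$$R^f_T\ge A(\kappa N/4-2-\Gamma/\Delta)\ge\kappa_1AN/4.$$
Under $f_1$, on $E$,
$$R^f_T\ge\kappa_1A\omega(T-\Gamma/\Delta)-2A\Gamma/\Delta\ge\kappa_1AN/4.$$
By (8), one of these two events has probability at least $1/3$. Finally, $AN=\kappa_0\min\{N/\log^dT,\ T/\sqrt\Gamma\}$. $\square$

### A.4 Proof of Theorem 3

In (a) and (b), put $[a_\ell,b_\ell]=[0,1]$ for $\ell\in I_1$. Then $Q$ is supported on the box $\prod_\ell[a_\ell,b_\ell]$ and has a density bounded below there.

Let $\mathsf L_j$ be the Legendre polynomials, orthonormal for the uniform law on $[-1,1]$, and let $\mathsf C_j$ be the Chebyshev polynomials. For real $y$, put $\phi(y)=\operatorname{arccosh}\max\{1,|y|\}$. We use the classical facts
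$$|\mathsf L_j(y)|\le\sqrt{2j+1}\,e^{j\phi(y)},\qquad|\mathsf C_j(y)|\le1\ \text{ for }|y|\le1,\qquad|\mathsf C_j(y)|\ge\tfrac12e^{j\phi(y)}\ \text{ for }|y|\ge1.\tag{9}$$

**(a)** Let $y_\ell$ be the increasing affine map from $[a_\ell,b_\ell]$ onto $[-1,1]$. Then $G=\max_\ell\max_{x\in[0,1]}\phi(y_\ell(x))$. Expand a polynomial $p$ of total degree at most $r$ in products of Legendre polynomials. Cauchy–Schwarz and (9) give
$$\|p\|_\infty\le C(r+1)^de^{Gr}\|p\|_{L^2(Q)}.\tag{10}$$

The functions $k_0(x)\prod_\ell(x_\ell/l_\ell)^{j_\ell}/\sqrt{j_\ell!}$ form an orthonormal basis of $H$ (Steinwart, Hush, and Scovel 2006). On $\mathcal X$, the squares of those of total degree above $r$ sum to at most
$$\sum_{i>r}\frac{(\sum_\ell l_\ell^{-2})^i}{i!}=e^{-r\log r+O(r)}.$$
Fix $\delta\in(0,1)$ and take $r=\lceil(1+\delta)\log n/\log\log n\rceil$. For large $n$, every $g$ feasible in (3) is then uniformly within $n^{-1/2}$ of $k_0p$ for some $p$ of degree at most $r$. Since $k_0$ is bounded below on $\mathcal X$, we have $\|p\|_{L^2(Q)}\le Cn^{-1/2}$. By (10),
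$$\omega(n)\le Cn^{-1/2}(r+1)^de^{Gr}.\tag{11}$$

Conversely, take $r=\lfloor(1-\delta)\log n/\log\log n\rfloor$ and $g=k_0\cdot\mathsf C_r(y_\ell(x_\ell))$, where $\ell$ attains $G$. The monomial coefficients of $\mathsf C_r\circ y_\ell$ are at most $C^r$, so $\|g\|\le C^r\sqrt{r!}\le\sqrt n$ for large $n$. Also $\|g\|_{L^2(Q)}\le1$ and $\|g\|_\infty\ge ce^{Gr}$. Thus $g/\sqrt{2n}$ is feasible in (3). As $\delta$ is arbitrary,
$$\log\omega(n)=-\tfrac12\log n+(G+o(1))\frac{\log n}{\log\log n}.$$
Substituting in (4) gives $\frac32\log N=\log T+(G+o(1))\log N/\log\log N$, which is the stated formula. The bound for $G=0$ follows from (11).

**(b)** Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $R>1$. Consider the Riemann map $\mathcal E_R\to U$ that sends $0$ to $(a_\ell+b_\ell)/2$ with positive derivative. By symmetry it sends $[-1,1]$ to a real interval with that midpoint. The length of this interval varies continuously from $\infty$ to $0$ as $R$ runs from $1$ to $\infty$. So for some $R_\ell$ there is a conformal bijection $\Psi_\ell:U\to\mathcal E_{R_\ell}$, increasing on $\mathbb R$, that maps $[a_\ell,b_\ell]$ onto $[-1,1]$.

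The function $1-\log\big|\Psi_\ell+\sqrt{\Psi_\ell^2-1}\big|/\log R_\ell$, with the branch of modulus at least 1, is bounded and harmonic on $U\setminus[a_\ell,b_\ell]$. It equals 1 on the interval and 0 on $\partial U$, so it is the hitting probability. Consequently
$$\phi(\Psi_\ell(x))=(1-\theta_\ell(x))\log R_\ell\le(1-\theta)\log R_\ell\qquad(0\le x\le1),\tag{12}$$
with equality for some $\ell$ at an endpoint.

Let $g$ be feasible in (3). It extends holomorphically to $U^d$, with $|g(x+\mathrm iy)|^2\le\int e^{-2\xi\cdot y}S(\xi)\,d\xi$. For a multi-index $j$, put $t_j=\prod_\ell R_\ell^{j_\ell}$. For any $\delta\in(0,1)$, Cauchy's estimates bound the tensor Chebyshev coefficients of $g\circ\Psi^{-1}$ by $C_\delta t_j^{-(1-\delta)}$.

The Legendre coefficients $g_j$ obey the same bound, because $\langle\mathsf C_{i'},\mathsf L_i\rangle$ vanishes for $i'<i$ and is always at most 1 in absolute value. They also satisfy $|g_j|\le C\|g\|_{L^2(Q)}\le Cn^{-1/2}$. The Legendre series converges to $g\circ\Psi^{-1}$ throughout the product of the ellipses. For $0<\vartheta<\theta$, interpolating between the two coefficient bounds and using (9) and (12) gives
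$$\|g\|_\infty\le C_\delta\,n^{-\vartheta/2}\sum_j t_j^{(1-\theta)-(1-\delta)(1-\vartheta)}\prod_\ell\sqrt{2j_\ell+1}.$$
The sum is finite for small $\delta$. Hence $\omega(n)\le n^{-\theta/2+o(1)}$.

Conversely, take $g=k_0\cdot\mathsf C_r(\Psi_\ell(x_\ell))$, with $\ell$ giving equality in (12) and $r=\lfloor\log n/(2\log R_\ell)\rfloor$. By the Paley–Wiener theorem, the squared norm for the one-dimensional Cauchy kernel is equivalent to $\sup_{|y|<l/2}\int|g(x+\mathrm iy)|^2dx$. Since $|\mathsf C_r|\le R_\ell^r$ on $\mathcal E_{R_\ell}$ and $g$ is a tensor product, $\|g\|\le CR_\ell^r\le C\sqrt n$. Also $\|g\|_{L^2(Q)}\le1$ and $\|g\|_\infty\ge cR_\ell^{(1-\theta)r}$. So $\omega(n)\ge cn^{-\theta/2}$, and (4) gives the result.

**(c)** Let $g$ be feasible in (3), and tile $\mathcal X$ with closed cubes of side $2r$. Each has $Q$-mass at least $cr^s\underline P(r)$. So each contains a point $x_j$ with $g(x_j)^2\le C/(nr^s\underline P(r))$.

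We use local polynomial reproduction (Wendland 2005, Theorem 3.14). For small $r$ and each $x\in\mathcal X$, it provides weights $w_j$ such that:

- $\sum_j|w_j|\le C$;
- $w_j=0$ unless $|x_j-x|\le Cr$;
- $\sum_jw_jp(x_j)=p(x)$ for all polynomials $p$ of degree at most $\lceil\nu\rceil$.

Taylor expansion of $e^{\mathrm i\xi\cdot x'}$ about $x$ then yields
$$\Big\|k_x-\sum_jw_jk_{x_j}\Big\|^2\le C\int\min\{1,r|\xi|\}^{2\lceil\nu\rceil+2}S(\xi)\,d\xi\le Cr^{2\nu}.$$
Therefore
$$\omega(n)\le C\big(r^\nu+(nr^s\underline P(r))^{-1/2}\big).\tag{13}$$

Conversely, for $r\le1/4$, take a smooth bump of height $r^\nu$ supported within sup-distance $r$ of $(\tfrac12,\dots,\tfrac12,z)$. Its norm in $H$ is at most $C$ by scaling. The density $\rho$ is bounded on $[1/4,3/4]$, so optimizing over $z$ gives
$$\omega(n)\ge c\,r^\nu\big(1+nr^{2\nu+s}\underline P(r)\big)^{-1/2}.\tag{14}$$
With $r\asymp n^{-1/(2\nu+s+D)}$, bounds (13) and (14) give $\omega(n)=n^{-\nu/(2\nu+s+D)+o(1)}$, and (4) gives the stated exponent. If $P$ lacks full support, then $\underline P(r)=0$ for some fixed $r\le1/4$. In that case (14) gives $\omega(n)\ge c$ for all $n$, so $N(T)=\Theta(T)$. $\square$
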